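# Limits of the Algorithmic Glass Ceiling

Claude

*Autonomous unpublished manuscript*

**When random-walk recommendations amplify, reduce or create disparity in a two-group growth model**

## ABSTRACT

Link recommendations are often said to widen the gap between a majority and a minority without being able to open one. Stoica, Riederer and Chaintreau formalized this view in a directed preferential attachment model with two groups, where cross-group links are accepted with probability $\rho$ and refused suggestions are redrawn. We determine how far it holds in that model. Sparse random-walk recommendations lower the minority's share of edges, for all group sizes and all strengths of preferential attachment, if and only if the walk length dominates a geometric variable of parameter $\rho$ in an explicit generating-function order. For the two-step walk this means $\rho\ge 1/3$. For personalized PageRank it means that $\rho$ is at least the restart probability. The criterion holds under the original simplification, which samples the edges of each walk afresh, and also for walks on the actual organic edges. Under that simplification we further show that, at any positive rate and for suitable parameters, two-step recommendations impose a glass ceiling on one of two identical groups. In the same setting, with group-dependent homophily, we find exactly when an arbitrarily small minority can hold a constant share of all edges.

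## KEYWORDS

link recommendation, glass ceiling, homophily, preferential attachment, phase transitions

## 1 INTRODUCTION

Attention in a social network is unevenly divided, and much of it is now directed by algorithms that suggest whom to follow. A platform that deploys one needs to know what it will do to a group that is already behind. If the effect always has the same sign, it can be corrected once. If a fair network always stays fair, an audit before deployment is enough. Can a platform count on either?

Stoica, Riederer and Chaintreau [11] answered yes to both for the two-step random walk. They compared *organic* growth, driven by homophily and preferential attachment, with *algorithmic* growth, in which some edges are recommended. Their Lemma 5.4, whose proof is omitted, states that the minority's share of edges has a unique equilibrium, lower than the organic one at every nontrivial level of homophily. Their comparison of degree exponents rests on this lemma. They conclude that there are no nontrivial safe conditions, and that the algorithm needs an existing bias to work on. We show that both conclusions fail in their own equations, and we find the exact range of homophily in which the amplification claim is true.

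Our contributions are the following:

- We give three instances that can be checked by hand, in which the recommender narrows a gap, destabilizes equality, or opens a gap (Section 3).
- We allow any distribution of walk lengths, in two versions of the process. The *resampled* model makes the simplifying assumptions of [11]. In the *stored* model, walks follow the organic edges that were actually formed (Section 4).
- We characterize the walks that, at small recommendation rates, hurt every minority at every strength of preferential attachment. The characterization is the same in both models. In the resampled model we also show that strong enough homophily reverses the comparison of exponents in [11], and that weak homophily with strong preferential attachment can leave one of two identical groups with an arbitrarily small share (Section 5).
- Under differentiated homophily, we show that sparse recommendations make every organically fair network of two unequal homophilous groups unfair. In the resampled model we compute the supremum of the share a minority can obtain (Section 6).

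The sign of the algorithmic effect is thus decided by a competition between the length of the walk and the selectivity of users. Our results concern the model and do not dispute the measurements reported in [11].

## 2 RELATED WORK

Avin et al. [4] derived a glass ceiling from homophily and preferential attachment, and introduced the measures of disparity that we use. Jordan [9] had obtained type-dependent degree exponents by stochastic approximation. Our Lemmas 5.1–5.3 are routine adaptations of this work and of the theory of nonlinear urns [8]. The recommendation model, its fixed point equation and the idea of differentiated homophily come from [11].

The closest threshold result is due to Zhang and Chaintreau [13], who determine when two-hop neighborhood sizes are more biased than degrees. Antunes et al. [2] analyze PageRank and walk-based sampling in attributed networks. In both works the graph grows organically and the algorithm does not feed back into it. Simulations with feedback show that the outcome for a minority depends on the homophily of both groups [6, 7]. We know of no earlier criterion for amplification in the model of [11].

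Abebe et al. [1] prove that triadic closure can reduce segregation, and stress that it matters whether homophily is applied again to the closing edge. That second application is also central here. In a mean-field analysis of rewiring in a fixed population, Asikainen et al. [3] find that triadic closure can drive one group into the core, a precedent for our Theorem 5.9. The mechanism of Theorem 6.2 is that of collusion in PageRank [12], and its threshold parallels the condensation threshold of Banerjee, Bhamidi and Huang [5].

## 3 THREE COMPARISONS OF ORGANIC AND ALGORITHMIC GROWTH

Suppose that a group forms a fraction $r$ of the population and has received a fraction $x$ of the edges. It receives the next edge with probability $F(x)$ under organic growth and $F_2(x)$ under algorithmic growth. These functions are defined in Eq. (1) below, and their fixed points are the equilibria. The weight of uniform attachment is $\eta$ and the recommendation rate is $\varepsilon$. All three examples use the two-step walk.

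*A gap narrows.* Take $(r,\eta,\varepsilon)=(0.3,0.1,0.1)$, as in Figure 5(a) of [11], but with $\rho=0.1$. Then $F(0.26)\approx0.2588$, $F_2(0.26)\approx0.2616$ and $F_2(0.3)\approx0.2739$. The organic equilibrium lies below $0.26$, and an algorithmic one lies between $0.26$ and $r$.

*Equality becomes unstable.* Take $(r,\eta,\varepsilon,\rho)=(1/2,0.01,1/2,2/3)$. Then $F'(1/2)\approx0.950$ but $F_2'(1/2)\approx1.014$.

*A gap opens.* Take $r=1/3$, and let the minority and the majority accept cross-group links with probabilities $1/3$ and $1/2$. Then $F(r)=r$ but $F_2(r)=r+56\varepsilon/6063$.

Two forces are at work. A long walk forgets where it started and drifts toward the group that holds more edges. Refusing and redrawing steers each suggestion back toward the user's own group, and users are drawn in proportion to population.

## 4 MODEL AND DEFINITIONS

### 4.1 Organic growth

Nodes are red ($R$) or blue ($B$). Fix $r=r_R\in(0,1/2]$, $b=r_B=1-r$, $\eta\in(0,1)$ and $\rho_R,\rho_B\in(0,1]$. A user of color $i$ accepts a candidate of her own color with probability 1, and any other candidate with probability $\rho_i$. An *organic draw* first selects a mode:

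- *Uniform*, with probability $\eta$: candidates are uniformly random nodes.
- *Preferential*, with probability $1-\eta$: candidates are sampled in proportion to in-degree.

Candidates are then sampled in that mode until one is accepted.

### 4.2 Recommendation algorithm

Fix a rate $\varepsilon\in[0,1)$ and a random walk length $L\in\{1,2,\dots\}$ with generating function $G(s)=\mathbb E s^L$. At time $t=2$ there are a red and a blue node, each with an organic edge to the other. Each step picks a color $i$ with probability $r_i$ and adds one edge:

- *Organic step*, with probability $1-\varepsilon$: a new node of color $i$ links to the result of an organic draw.
- *Recommendation*, with probability $\varepsilon$: a *trial* picks a uniform user of color $i$, walks $L$ steps from her, and offers her the endpoint. Independent trials are made until one is accepted, and that edge is added.

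Loops and parallel edges count toward in-degree. In the **resampled model**, each step of a walk is a fresh organic draw by the current node. This implements the three assumptions of [11, Section 5.2], that walk edges are organic, independent, and formed at the current time. In the **stored model**, each step follows the current node's unique organic out-edge. The two coincide when $\varepsilon=0$.

### 4.3 Definitions

If candidates are red with probability $x$, the one accepted by a red or a blue user is red with probability
$$f_R(x)=\frac{x}{x+\rho_R(1-x)},\qquad f_B(x)=\frac{\rho_Bx}{\rho_Bx+1-x}.$$
Let $P_x$ be the stochastic matrix on colors with $P_x(i,R)=\eta f_i(r)+(1-\eta)f_i(x)$, and let $Q_x=\mathbb E[P_x^L]$. Put
$$F(x)=\sum_i r_iP_x(i,R),\qquad H(x)=\sum_i r_if_i\big(Q_x(i,R)\big),\qquad F_2=(1-\varepsilon)F+\varepsilon H.\tag{1}$$
For $L=2$ and $\rho_R=\rho_B$, this is the function $F_2$ given by Eqs. (4)–(5) and Lemma 5.3 of [11], where $\zeta=1-\varepsilon$.

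Let $\alpha_t$ be the fraction of edges with a red head at time $t$, and let $\alpha$ be its limit under organic growth. Let $\mathrm{top}_k(i)$ count the nodes of color $i$ with in-degree at least $k$.

*Definition 4.1 (Disparity, after [4]).* Red faces *power inequality* if $\limsup\alpha_t<r$. It faces a *tail glass ceiling* if, for some $k=k(t)\to\infty$, we have $\mathrm{top}_k(B)\to\infty$ and $\mathrm{top}_k(R)/\mathrm{top}_k(B)\to0$. The definitions for blue are symmetric.

*Definition 4.2 (Algorithmic effect).* Suppose $\alpha<r$. Recommendations *amplify* if almost surely $\limsup\alpha_t<\alpha$. They are *safe* if almost surely all limit points of $\alpha_t$ lie in $(\alpha,r)$. A statement holds for *sparse* recommendations if it holds for all $\varepsilon\in(0,\varepsilon_0)$, where $\varepsilon_0>0$ may depend on all other parameters.

## 5 PROOF OF THE LIMITS OF AMPLIFICATION

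### 5.1 Equilibria of the growth models

Let $\xi_t\in[0,1]$ be a count divided by $t$, where the count has bounded increments $I_{t+1}$. Its *drift* is $D_t=\mathbb E[I_{t+1}\mid\mathcal F_t]-\xi_t$, where $\mathcal F_t$ is the history.

**LEMMA 5.1.** *Almost surely, the following hold for every continuous $f$.*

*(a) If $D_t=f(\xi_t)+o(1)$ and $f$ has finitely many zeros, then $\xi_t$ converges to one of them.*

*(b) If $D_t=f(\xi_t)+e_t$ and $f(x)(x-x^*)\le-\omega(x-x^*)^2$ for all $x$, with $\omega>0$, then $\limsup|\xi_t-x^*|\le\limsup|e_t|/\omega$.*

PROOF. The increment of $\xi_t$ is $D_t/(t+1)$ plus a martingale difference of size $O(1/t)$. These differences have an almost surely convergent sum. Consider an interval on which the drift is eventually of one sign and bounded away from zero. The process cannot stay there forever, and it crosses each subinterval against the drift only finitely often.

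In (a), a nonconvergent process would cross a closed interval free of zeros infinitely often in both directions, and a limit must be a zero. In (b), apply the observation to the two intervals where $|x-x^*|\ge\delta+\limsup|e_t|/\omega$, for any $\delta>0$. □

**LEMMA 5.2.** *$F$ has a unique fixed point $\alpha$, and $F'(\alpha)<1$. The sign of $F(x)-x$ is that of $\alpha-x$. The sign of $\alpha-r$ is that of $r(1-\rho_R)/\rho_R-b(1-\rho_B)/\rho_B$.*

PROOF. Let $\Phi=rf_R+bf_B$. Then $\Phi(x)-x=x(1-x)\psi(x)$, where
$$\psi(x)=\frac{r(1-\rho_R)}{x+\rho_R(1-x)}-\frac{b(1-\rho_B)}{\rho_Bx+1-x}$$
is nonincreasing. Hence
$$\frac{F(x)-x}{x(1-x)}=\eta\Big(\frac{\Phi(r)}x-\frac{1-\Phi(r)}{1-x}\Big)+(1-\eta)\psi(x)$$
falls from $+\infty$ to $-\infty$ with negative derivative. At $x=r$ it equals $\psi(r)$, whose numerator over the common denominator is $r\rho_B(1-\rho_R)-b\rho_R(1-\rho_B)$. □

In the resampled model, call an edge *preferential* if the draw that produced its head was. Let $C_i$ be the limiting probability that a new edge is preferential, given that its head has color $i$.

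**LEMMA 5.3.** *In the resampled model, almost surely, $\alpha_t$ converges to a fixed point $\alpha_2\in(0,1)$ of $F_2$, and $\mathrm{top}_k(i)/t$ converges to a limit of order $k^{-1/C_i}$. If $\alpha_2\ne r$, the color facing power inequality also faces a tail glass ceiling. If $\alpha_2=r$, the two colors have the same limiting in-degree distribution.*

PROOF. The red fraction of nodes tends to $r$, so $\alpha_t$ has drift $F_2(\alpha_t)-\alpha_t+o(1)$. The second eigenvalue of $P_x$ lies in $[0,1)$, so $F_2$ is analytic on $[0,1]$. Since $F_2(0)>0$ and $F_2(1)<1$, its fixed points are interior and finite in number. Lemma 5.1(a) gives convergence.

Given its color and mode, a head is uniform or degree-proportional within that color. So a node of color $i$ and in-degree $k$ receives the next edge with probability $(T_i+C_ik+o(1))/t$. Here $T_R=(1-C_R)\alpha_2/((1-\varepsilon)r)$, and likewise for blue. By Lemma 5.1(b) and induction on $k$, the number of such nodes is $(M_k+o(1))t$, where
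$$(1+T_i)M_0=(1-\varepsilon)r_i,\qquad(1+T_i+C_ik)M_k=(T_i+C_i(k-1))M_{k-1}.$$
Thus $M_k$ has order $k^{-1-1/C_i}$. Summing the recurrence gives $\mathrm{top}_{k+1}(i)/t\to(T_i+C_ik)M_k$.

A draw made by color $j$ that returns a red node is preferential with probability
$$\frac{(1-\eta)f_j(\alpha_2)}{\eta f_j(r)+(1-\eta)f_j(\alpha_2)}.\tag{2}$$
Acceptance depends only on colors, so $C_R$ is an average of (2) over $j$. The same holds for $C_B$ with $1-f_j$ in place of $f_j$. If $\alpha_2<r$, then $C_R<1-\eta<C_B$, and letting $k(t)$ grow slowly enough gives the ceiling. The case $\alpha_2>r$ is symmetric. If $\alpha_2=r$, both colors have the same $C_i$ and $T_i$. □

We write $\beta_2(i)=1+1/C_i$ for the degree exponents, and $\beta(i)$ for their values at $\varepsilon=0$. The next lemma shows that resampling does not change the first-order effect on $\alpha_t$.

**LEMMA 5.4.** *In both models, almost surely every limit point of $\alpha_t$ equals*
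$$\alpha+\varepsilon\,\frac{H(\alpha)-\alpha}{1-F'(\alpha)}+o(\varepsilon),$$
*where the error has a deterministic bound as $\varepsilon\to0$.*

PROOF. Write $A_t\approx A_t'$ if almost surely $\limsup|A_t-A_t'|\le K\varepsilon$ for all small $\varepsilon$, with $K$ independent of $\varepsilon$. The drift of $\alpha_t$ is within $\varepsilon+o(1)$ of $F(\alpha_t)-\alpha_t$. Lemmas 5.1(b) and 5.2 give $\alpha_t\approx\alpha$.

Let $H_t$ be the probability, given $\mathcal F_t$, that a recommendation has a red head. We claim that $\limsup_t|H_t-H(\alpha)|$ has a deterministic bound that vanishes as $\varepsilon\to0$. In the resampled model this is continuity of $H$.

In the stored model, take a word $w=i_0\cdots i_\ell$ of colors, and consider the nodes from which the $\ell$-step walk reads $w$. Membership in this set is fixed at birth. Let $tn_w$ be its size and $td_w$ its total in-degree. Put $\Pi(w)=\prod_{s<\ell}P_\alpha(i_s,i_{s+1})$, $\alpha_R=\alpha$ and $\alpha_B=1-\alpha$. We prove by induction on $\ell$ that
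$$n_w\approx r_{i_0}\Pi(w),\qquad d_w\approx\alpha_{i_0}\Pi(w).\tag{3}$$
Both relations hold for $\ell=0$. Suppose the first holds for a word $w$ that starts with $j$. Let $U_j>0$ and $V_j$ be the probabilities, at the organic equilibrium, that an organic edge has a head of color $j$ and is uniform or preferential, respectively. Then $U_j+V_j=\alpha_j$, and the drift of $d_w$ is
$$\approx U_j\frac{n_w}{n_j}+V_j\frac{d_w}{d_j}-d_w\approx\frac{U_j}{\alpha_j}\big(\alpha_j\Pi(w)-d_w\big).$$
Lemma 5.1(b) gives the second relation for $w$. In either mode, therefore, a draw that returns color $j$ lands in the set of $w$ with probability $\approx\Pi(w)$. The drift of $n_{iw}$ is then $\approx r_iP_\alpha(i,j)\Pi(w)-n_{iw}$. This gives the first relation for $iw$ and completes the induction.

By (3), an $\ell$-step walk from a uniform node of color $i$ ends at a red node with probability $\approx P_\alpha^\ell(i,R)$. The claim follows by truncating $L$ at a large constant and using the continuity of $f_i$.

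The drift of $\alpha_t$ is $F(\alpha_t)-\alpha_t+\varepsilon(H_t-F(\alpha_t))+o(1)$. It therefore equals
$$-(1-F'(\alpha))(\alpha_t-\alpha)+\varepsilon(H(\alpha)-\alpha)+e_t,$$
with $\limsup|e_t|=o(\varepsilon)$. Apply Lemma 5.1(b) once more. □

### 5.2 The exact range of amplification

For the rest of Section 5, let $\rho_R=\rho_B=\rho\in(0,1)$, and put
$$\lambda=\frac{1-\rho}{1+\rho},\qquad G_\rho(\theta)=\frac{\rho\theta}{1-(1-\rho)\theta}.$$
Here $G_\rho$ is the generating function of the number of cross-group offers a user needs in order to accept one. The theorem says that amplification is universal exactly when the walk is at least that long, as measured by generating functions.

**THEOREM 5.5.** *Consider the condition*
$$G(\theta)\le G_\rho(\theta)\quad\text{for all }\theta\in[0,\lambda].\tag{$\star$}$$

*(i) If $(\star)$ holds, then for all $r<1/2$ and all $\eta$, sparse recommendations amplify in both models. In the resampled model, at every rate $\varepsilon\in(0,1)$, almost surely $\alpha_2\notin[\alpha,1/2]$.*

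*(ii) If $(\star)$ fails, there is an $r<1/2$ such that, for all sufficiently small $\eta$, sparse recommendations are safe in both models.*

PROOF. Encode blue as $+1$ and red as $-1$. Put $m=1-2r$, $h=1-2x$ and $h^*=1-2\alpha$, so that $h^*>m>0$ by Lemma 5.2. Write $\hat F(h)=1-2F(x)$, and define $\hat H$ and $\hat F_2$ likewise.

A user of color $\sigma$ accepts color $\tau$ with probability $(1+\lambda\sigma\tau)/(1+\lambda)$. If her candidates have mean color $u$, the accepted one has mean $M=(u+\sigma\lambda)/(1+\sigma\lambda u)$. Hence
$$\sigma-\lambda M=\frac{\sigma(1-\lambda^2)}{1+\sigma\lambda u}.\tag{4}$$
When $\sigma$ has mean $m$, the average of $\sigma/(1+\sigma\lambda u)$ is
$$\chi(u)=\frac{m-\lambda u}{1-\lambda^2u^2}.$$
The function $\chi$ is strictly decreasing on $[-1,1]$, since $\chi'$ has the sign of $-(1-2m\lambda u+\lambda^2u^2)$.

*Organic edges.* Let $Z$ equal $m$ with probability $\eta$ and $h$ otherwise. An organic draw by $\sigma$ has mean color $a+\sigma\theta$, where
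$$a=\mathbb E\frac{(1-\lambda^2)Z}{1-\lambda^2Z^2},\qquad\theta=\mathbb E\,\Theta(Z)\in(0,\lambda],\qquad\Theta(u)=\frac{\lambda(1-u^2)}{1-\lambda^2u^2}.$$
We have $1-\lambda\theta=\mathbb E[(1-\lambda^2)/(1-\lambda^2Z^2)]$. So $z=a/(1-\lambda\theta)$ is the mean of $Z$ after reweighting by $1/(1-\lambda^2Z^2)$. Under the same reweighting, $1-\lambda^2Z^2$ has mean $(1-\lambda^2)/(1-\lambda\theta)$. Jensen's inequality gives
$$1-\lambda\theta\ge\frac{1-\lambda^2}{1-\lambda^2z^2}.\tag{5}$$
From (4) and $\hat F=a+m\theta$ we get
$$m-\lambda\hat F(h)=(1-\lambda^2)\,\mathbb E\chi(Z)=(m-\lambda z)(1-\lambda\theta).\tag{6}$$

*Recommended edges.* Iterating $u\mapsto a+\theta u$ shows that a walk from $\sigma$ ends with mean color $c+\sigma\gamma$, where $\gamma=G(\theta)$ and $c=a(1-\gamma)/(1-\theta)$. Put $N=1+\lambda\gamma>1$ and $y=c/N\in(-1,1)$. Then $1+\sigma\lambda(c+\sigma\gamma)=N(1+\sigma\lambda y)$, so (4) gives
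$$m-\lambda\hat H(h)=\frac{(1-\lambda^2)\chi(y)}N,\qquad y=Yz,\qquad Y=\frac{(1-\lambda\theta)(1-\gamma)}{(1-\theta)N}.\tag{7}$$
The numerator of $Y$ minus its denominator is $(1+\lambda)\big[\rho\theta-\gamma(1-(1-\rho)\theta)\big]$. Therefore
$$Y\ge1\iff G(\theta)\le G_\rho(\theta).\tag{8}$$

**LEMMA 5.6.** *We have $\lambda h^*<m$, and $h^*\to\min(1,m/\lambda)$ as $\eta\to0$. Moreover:*

*(a) If $h\in[0,h^*]$ and $G(\theta)\le G_\rho(\theta)$ at the corresponding $\theta$, then $\hat H(h)>\hat F(h)$.*

*(b) If $m<\lambda$ and $G(\theta_0)>G_\rho(\theta_0)$ at $\theta_0=\Theta(m/\lambda)$, then $\hat H(h^*)<h^*$ for all small $\eta$.*

PROOF. At $h=h^*$, the first equality in (6) rearranges to
$$(m-\lambda h^*)\Big[1-\frac{(1-\eta)(1-\lambda^2)}{1-\lambda^2h^{*2}}\Big]=\eta(1-\lambda^2)\chi(m).$$
The bracket and the right side are positive, so $\lambda h^*<m$. As $\eta\to0$, any limit point $h_0\ge m$ of $h^*$ satisfies $\lambda h_0\le m$, and either $\lambda h_0=m$ or $h_0=1$. This identifies the limit.

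In (a), we have $0<z\le h^*<m/\lambda$, so $\chi(z)>0$. By (8), $y\ge z$. Equations (7), (5) and (6) then give
$$m-\lambda\hat H(h)<(1-\lambda^2)\chi(z)\le(m-\lambda z)(1-\lambda\theta)=m-\lambda\hat F(h).$$

In (b), evaluate at $h^*$ and let $\eta\to0$. Then $z\to m/\lambda$ and $\theta\to\theta_0$, so by (8) $y$ tends to a limit below $m/\lambda$. By (7), $m-\lambda\hat H(h^*)$ has a positive limit, while $m-\lambda h^*\to0$. □

If $(\star)$ holds, part (a) gives $\hat H(h)>\hat F(h)\ge h$ on $[0,h^*]$. Thus $H(\alpha)<\alpha$, and $F_2(x)<x$ on $[\alpha,1/2]$ for every $\varepsilon>0$. Lemmas 5.3 and 5.4 prove (i).

If $(\star)$ fails, by continuity it fails at some $\theta_0\in(0,\lambda)$. Since $\Theta$ maps $(0,1)$ onto $(0,\lambda)$, we can choose $m\in(0,\lambda)$ with $\Theta(m/\lambda)=\theta_0$. Part (b) gives $H(\alpha)>\alpha$ for small $\eta$, and Lemma 5.4 proves (ii). □

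**COROLLARY 5.7.**

*(a) For a fixed length $\ell$, condition $(\star)$ holds if and only if $\lambda^{\ell-1}(1+2\lambda)\le1$. For $\ell=2$ this is $\rho\ge1/3$.*

*(b) For personalized PageRank, whose walk stops after each step with probability $s$, it holds if and only if $\rho\ge s$.*

*(c) Let $L=2$, and fix $r<1/2$ and $\rho$. For all sufficiently small $\eta$, in both models, sparse recommendations are safe if $\rho<rb/(1-rb)$ and amplify if $\rho>rb/(1-rb)$.*

PROOF. (a) For $\theta\in(0,1)$, the inequality $\theta^\ell\le G_\rho(\theta)$ is equivalent to $1/\rho\le\sum_{j=0}^{\ell-1}\theta^{-j}$. So it suffices to test $\theta=\lambda$, where $G_\rho(\lambda)=\lambda/(1+2\lambda)$.

(b) Here $G=G_s$, and $G_s(\theta)$ is strictly increasing in $s$ for $\theta\in(0,1)$.

(c) By the equivalence in (a), $\theta^2\le G_\rho(\theta)$ exactly when $\theta\le(1-\lambda)/(2\lambda)$. As $\eta\to0$, the value of $\theta$ at $h^*$ tends to $\max(0,\lambda^2-m^2)/(\lambda(1-m^2))$. This limit minus $(1-\lambda)/(2\lambda)$ has the sign of $2\lambda-1-m^2=4\big(rb-\rho/(1+\rho)\big)$. Apply Lemmas 5.6 and 5.4. □

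### 5.3 A lower ceiling under strong homophily

Theorem 5.6 of [11] states that recommendations push the two degree exponents apart. Under strong homophily they move toward each other.

**THEOREM 5.8.** *In the resampled model, fix $r<1/2$, $\eta$, $\varepsilon\in(0,1)$ and the law of $L$. As $\rho\to0$, uniformly over the possible limits $\alpha_2$,*
$$\frac{r-\alpha_2}{r-\alpha}\to1-\varepsilon.$$
*For all sufficiently small $\rho$, almost surely $\beta(R)>\beta_2(R)>\beta_2(B)>\beta(B)$.*

PROOF. The following estimates also hold for $\varepsilon=0$. Uniform organic edges keep all fixed points $x$ of $F_2$ bounded away from 0 and 1 as $\rho\to0$. Hence $p=P_x(R,B)$ and $q=P_x(B,R)$ are $O(\rho)$.

A walk changes color at some step with probability at most $1-G(1-\max(p,q))=o(1)$. An accepted recommendation therefore joins different colors with probability $o(\rho)$. So $\Delta=r-x$ equals $(1-\varepsilon)(rp-bq)+o(\rho)$. In particular $x\to r$, which gives $p\sim\rho b/r$ and $q\sim\rho r/b$. Thus
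$$\Delta\sim(1-\varepsilon)(b-r)\rho,$$
which proves the first claim.

Differentiating $\log f_j$ gives
$$1-\frac{f_R(x)}{f_R(r)}\sim\frac{\rho\Delta}{r^2},\qquad1-\frac{f_B(x)}{f_B(r)}\sim\frac{\Delta}{rb}.$$
Given a red head, the last draw was made by a blue node with probability $(1-\varepsilon)\rho+o(\rho)$. Indeed, organic edges contribute $(1-\varepsilon)bq/x$. Recommendations contribute $o(\rho)$, because either the user is blue, or the walk has left red and returns at its last step.

Averaging (2), and repeating the argument for blue, we obtain
$$(1-\eta)-C_R\sim\eta(1-\eta)\rho\Delta\Big(\frac1{r^2}+\frac{1-\varepsilon}{rb}\Big),\qquad C_B-(1-\eta)\sim\eta(1-\eta)\rho\Delta\Big(\frac1{b^2}+\frac{1-\varepsilon}{rb}\Big).$$
Both are asymptotic to positive multiples of $\rho^2$, with coefficients strictly decreasing in $\varepsilon$. Comparing with $\varepsilon=0$ finishes the proof. □

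Eq. (13) of [11] treats every recommended edge as preferential, whereas we keep the mode of the last draw. This choice does not affect $F_2$. With their convention $1-C_R=(1-\varepsilon)\eta\Phi(r)/\alpha_2$, so $\alpha_2>\alpha$ still yields $\beta_2(R)<\beta(R)$.

### 5.4 A glass ceiling between identical groups

Now let $r=1/2$. Organic growth then gives both colors the same limiting degree distribution. Define
$$\Lambda=(1-\eta)(1-\lambda^2)\Big[1-\varepsilon+\varepsilon\,\frac{(1+\lambda)(1-G(\lambda))}{(1+\lambda G(\lambda))^2}\Big],\qquad\pi=\mathbb P(L\ge2).$$

**THEOREM 5.9.** *Consider the resampled model with $r=1/2$ and $\varepsilon\in(0,1)$.*

*(i) If $\Lambda>1$, then almost surely one color faces both power inequality and a tail glass ceiling. Each color is the loser with probability $1/2$.*

*(ii) Let $\lambda<\varepsilon\pi/8$ and $\delta>0$. For all sufficiently small $\eta$ we have $\Lambda>1$, and almost surely the loser's limiting share of edges is below $\delta$.*

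PROOF. (i) Equations (6) and (7) remain valid for $m=0$, and give
$$\hat F(h)=a=\frac{(1-\eta)(1-\lambda^2)h}{1-\lambda^2h^2},\qquad\hat H(h)=\frac{(1-\lambda^2)y}{N(1-\lambda^2y^2)}.\tag{9}$$
Since $\theta=\lambda$ at $h=0$, we get $F_2'(1/2)=\Lambda$.

We use the following case of Pemantle's theorem [10, Theorem 1]. Let $v_{t+1}=v_t+(f(v_t)+\nu_{t+1})/(t+1)$ in $\mathbb R^d$, with bounded martingale differences $\nu_t$. Let $f$ be smooth near a zero $v^*$ at which its Jacobian has an eigenvalue with positive real part. Suppose that $\mathbb E[(\nu_{t+1}\cdot e)^+\mid\mathcal F_t]$ is bounded below by a positive constant, over all unit vectors $e$, whenever $v_t$ is near $v^*$. Then $\mathbb P(v_t\to v^*)=0$.

Take $v_t=(\alpha_t,n_R,n_B)$, where $tn_i$ counts the nodes of color $i$, and take $v^*=\frac12(1,1-\varepsilon,1-\varepsilon)$. The Jacobian is triangular with diagonal $(\Lambda-1,-1,-1)$. Near $v^*$, the vector of count increments takes each of the six values in $\{0,1\}\times\{(0,0),(1,0),(0,1)\}$ with probability bounded below. These values affinely span $\mathbb R^3$, so the noise condition holds. Hence $\alpha_2\ne1/2$ almost surely. Lemma 5.3 and symmetry give (i).

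(ii) By (7) and (9), $\hat F_2(h)/h$ extends continuously to $(h,\eta)\in[0,1]^2$, with value $\Lambda$ at $h=0$. At $\eta=0$ and $h<1$, we have $z=h$ and $\theta=\Theta(h)>0$, and (5) is an equality.

Now $(1-\gamma)/(1-\theta)=\mathbb E[1+\theta+\dots+\theta^{L-1}]\ge1+\pi\theta$, and $1/N\ge1-\lambda\theta$. Hence $Y\ge(1-2\lambda\theta)(1+\pi\theta)\ge1$, so $y\ge h$. By (9),
$$\frac{\hat F_2(h)}h\ge(1-\lambda\theta)\Big(1-\varepsilon+\frac{\varepsilon Y}N\Big)\ge(1-4\lambda\theta)(1+\varepsilon\pi\theta)\ge1+\theta(\varepsilon\pi-8\lambda)>1.$$
We may assume $\delta<1/2$. By compactness, $\hat F_2(h)/h>1$ on $[0,1-2\delta]$ for all small $\eta$. Since $\hat F_2$ is odd, every fixed point other than $h=0$ has $|h|>1-2\delta$. Part (i) excludes $h=0$. □

When $\Lambda>1$, the function $F_2(x)-x$ changes sign at least three times, and this persists for $r$ slightly below $1/2$. So the uniqueness statement in [11, Lemma 5.4] also fails. These extra equilibria are the reason Theorem 5.5(i) leaves room for limits above $1/2$.

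## 6 EXTENSIONS

Under differentiated homophily, a minority can offset its size by being more selective. By Lemmas 5.2 and 5.3, organic growth gives both colors the same limiting degree distribution exactly when
$$r\,\frac{1-\rho_R}{\rho_R}=b\,\frac{1-\rho_B}{\rho_B}.\tag{10}$$
No choice of walk length preserves this balance.

**THEOREM 6.1.** *Let $r<1/2$ and $\rho_R,\rho_B<1$ satisfy (10). For every law of $L$, sparse recommendations make the majority face power inequality in both models. In the resampled model, at every rate $\varepsilon\in(0,1)$, almost surely one color faces a tail glass ceiling.*

PROOF. Since $\alpha=r$, we have $rP_r(R,B)=bP_r(B,R)$. So $P_r(R,B)=b(1-\theta)$ and $P_r(B,R)=r(1-\theta)$ for some $\theta\in(0,1)$. Solving $P_r(R,B)=1-f_R(r)$ gives $1/\rho_R=(r+b\theta)/(r(1-\theta))$.

With $\gamma=G(\theta)$, a walk from red ends at blue with probability $b(1-\gamma)$. A red user's accepted recommendation is thus blue with probability
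$$\frac{b(1-\gamma)}{b(1-\gamma)+(r+b\gamma)/\rho_R}=\frac{b(1-\theta)(1-\gamma)}{1+\theta\gamma b/r}.$$
Exchanging the colors and subtracting the two flows gives
$$H(r)-r=rb(1-\theta)(1-\gamma)\Big[\frac1{1+\theta\gamma r/b}-\frac1{1+\theta\gamma b/r}\Big]>0.$$
Lemma 5.4 gives the first claim. Since $F_2(r)\neq r$, Lemma 5.3 gives the second. □

We next determine how far selectivity can take a minority. Let $\bar G(s)=(1-\varepsilon)s+\varepsilon G(s)$, and put
$$\Psi_r(x)=1-b\,\bar G\big(1-\eta r-(1-\eta)x\big),\qquad\kappa=(1-\eta)\,\bar G'(1)\in(0,\infty].$$

**THEOREM 6.2.** *In the resampled model, almost surely $\alpha_2\le x^*(r)$, the unique fixed point of $\Psi_r$ in $[0,1]$. For $\rho_B=1$ and $\rho_R\to0$, all possible limits $\alpha_2$ tend to $x^*(r)$. As $r\to0$, the value $x^*(r)$ stays bounded away from zero if and only if $\kappa>1$.*

PROOF. The function $\Psi_r$ is concave, with $\Psi_r(0)>0$ and $\Psi_r(1)<1$, so its fixed point is unique. A draw by a blue node is blue with probability at least $1-\eta r-(1-\eta)x$. Refusals by a blue user can only favor blue heads. Counting the draws and walks that start blue and stay blue gives $F_2\le\Psi_r$, and hence the bound.

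If $\rho_B=1$, all fixed points of $F_2$ are at least $(1-\varepsilon)b\eta r$. On that range $P_x(R,B)\to0$ uniformly as $\rho_R\to0$. So $F_2\to\Psi_r$ uniformly there, and the fixed points converge to $x^*(r)$.

Finally, $\Psi_r$ decreases uniformly to $\Psi_0$ as $r\to0$. The function $\Psi_0$ is concave, vanishes at 0, and has slope $\kappa$ there. It is strictly concave if $\kappa\ge1$. So it has a positive fixed point exactly when $\kappa>1$. That point is then a lower bound on $x^*(r)$, and otherwise $x^*(r)\to0$. □

For the two-step walk the threshold is $\varepsilon>\eta/(1-\eta)$, and the positive fixed point of $\Psi_0$ is $(\kappa-1)/(\varepsilon(1-\eta)^2)$. At $\eta=0.1$, organic growth never gives a minority more than $11r$. With $\varepsilon=0.2$, a sufficiently selective minority of any size, facing an indifferent majority, obtains over 49% of all edges.

Lastly, we locate the source of the safe region. Following Eq. (4) of [11], we have redrawn refused suggestions. A platform could drop them instead. Let $H_0(x)$ be the probability that a single resampled trial, from a user of color $i$ with probability $r_i$, ends at a red node given that it is accepted.

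**PROPOSITION 6.3.** *If $\rho_R=\rho_B<1$ and $r<1/2$, then $H_0(\alpha)<\alpha$ for every $\eta$ and every law of $L$.*

PROOF. Use the notation of Theorem 5.5 at $h=h^*$, and put $\mu=a/(1-\theta)\le1$. The accepted endpoint has mean color $(c+m\gamma+\lambda m)/(1+\lambda(\gamma+mc))$, where $c=\mu(1-\gamma)$. It exceeds $h$ exactly when
$$c+m\gamma-h+\lambda\big(m-h(\gamma+mc)\big)>0.$$
The left side is affine in $\gamma\in[0,\theta]$, so we check the two endpoints.

At $\gamma=0$ it equals $\mu-h+\lambda m(1-h\mu)$. This is positive, because $h=(1-\theta)\mu+\theta m$ and $h>m$ imply $\mu>h$.

At $\gamma=\theta$ it equals $\lambda\varphi(m)$, where $\varphi(s)=s-(a+s\theta)(\theta+sa)$ is concave. We have $\varphi(1)=1-(a+\theta)^2>0$. Also $\varphi(\lambda z)=z(1-\lambda^2z^2)(\Theta(z)-\theta)\ge0$ by (5). Since $\lambda z<m<1$, concavity gives $\varphi(m)>0$. □

So, at the organic equilibrium, a recommender that drops refusals always gives the minority less than its current share. Redrawing is what allows the same walk to give it more.

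## 7 CONCLUSIONS

In the model of [11], sparse two-step recommendations amplify power inequality for all group sizes and attachment strengths exactly when $\rho\ge1/3$. Condition $(\star)$ gives the corresponding boundary for every other distribution of walk lengths. Under differentiated homophily, sparse recommendations also create power inequality in networks that had none. These conclusions hold for walks on the actual organic edges.

Our results on degree tails and on large recommendation rates are proved only for the resampled model. When $\kappa>1$, which includes the range of Theorem 5.9, the results of [5] suggest that stored walks concentrate on the oldest nodes, so the two models may differ there. Describing that regime, and extending $(\star)$ to more than two groups, are natural next steps.
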